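# When Can a Goodness-of-Fit Statistic Be Averaged over Bootstrap Samples?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistical model can be checked by comparing the observed responses with responses simulated from it. Jiang (2020) measures the difference by a maximum of chi-squared statistics built on $k$ locations, averages it over $B$ simulated samples, and refers the average to the null distribution of one unaveraged statistic. Does this test keep its level $\alpha$? We answer in the large-sample limit, for fixed locations and a fully specified model. With no bound on $k$, the worst-case type I error is exactly $1-(1-\alpha)^B$. For small $\alpha$ and every $B\ge2$, we determine up to absolute constants the largest $\log k$ for which the level is always kept. For $B=\infty$ it is of order $\alpha^{-(3-2\sqrt2)}\log^{1+\sqrt2}(1/\alpha)$, and we find the exponent of the worst-case error on both sides of this threshold. We also give a critical value that is valid for all $k$, $B$ and $\alpha<1/2$ and needs only the null distribution of one statistic. The upper bounds extend to the parametric bootstrap in regular models with an efficient estimator.

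## 1 Introduction

Simulation turns model checking into a two-sample problem. One draws new responses from the working model at the observed covariates and asks whether they look like the real ones. Jiang (2020) makes this comparison with the Maximum Adjusted Chi-squared (MAC) statistic. To reduce the dependence on the random draw, Algorithm 1 of that paper averages MAC over $B$ bootstrap samples. It then takes the p-value from the null distribution of a single MAC statistic. Averaging reduces variance, so one expects a conservative test. This paper asks when that expectation is right.

Consider first a simple example. Suppose there is one local statistic, with a $\chi^2_1$ limit. For large $B$ its average behaves like $(\xi^2+1)/2$, where $\xi$ is standard normal. The nominal 5% test then has type I error $0.0097$. In contrast, Section 3 gives a regression model with one covariate and independent uniform errors in which the 5% test, with $B=100$ and very many locations, rejects the true model with limiting probability above $0.99$. Our main result locates the boundary between these two behaviours.

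Most results on averaged tests allow arbitrary dependence. Twice an average of p-values is a p-value (Rüschendorf, 1982; Meng, 1994), and exchangeability does not improve the factor (Choi and Kim, 2023). Guo and Shah (2023) show that an average of exchangeable normal statistics, referred to the normal quantile, can have size $2\alpha$. They calibrate the average by subsampling. These results do not use the Gaussian process underlying the replicates, and do not identify when no correction is needed.

The closest positive results concern quadratic forms. By Székely and Bakirov (2003), a nonnegative quadratic form in centred Gaussian variables with mean one exceeds the $\chi_1^2$ critical value with probability at most $\alpha$, for $\alpha\le0.215$. This covers the simple example above. Roosta-Khorasani and Székely (2015) compare the tails of general quadratic forms under majorization. A maximum of quadratic forms falls outside these results. We treat it with the Gaussian inequalities of Borell (1985) and Ehrhard (1983) and an argument of Nazarov (2003). We know of no earlier threshold for the validity of an averaged maximum.

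Section 2 derives the limiting model, states the results and gives a corrected algorithm. Section 3 works out examples, including the least favourable ones. Section 4 discusses the scope of the results. The Appendix treats general norms and contains the remaining proofs.

## 2 Assessment of the Averaged Test

We first reduce the question to one about Gaussian vectors. We then describe the type I error and show how to control it.

### 2.1 The Limiting Model

Let $(\mathbf X_i,\mathbf Y_i)$, $i\le n$, be i.i.d. pairs of random vectors, and let $\mathbf L_i=(\mathbf w_i,\mathbf v_i)$, $i\le k$, be locations. Each pair $i<j$ defines two balls,
$$O=\{\mathbf x:|\mathbf x-\mathbf w_i|\le|\mathbf w_j-\mathbf w_i|\},\qquad O'=\{\mathbf y:|\mathbf y-\mathbf v_i|\le|\mathbf v_j-\mathbf v_i|\}.$$
The products of $O$ or $O^c$ with $O'$ or $O'^c$ form four cells. Let $P_A$ count the observations in a cell $A$, and let $Q_A^b$ count the points $(\mathbf X_i,\mathbf Y_i^{*b})$ of the $b$-th bootstrap sample in $A$. With $0/0=0$, the MAC statistic and its average are
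$$T_b=\max_{i<j}\sum_{A}\frac{(P_A-Q_A^b)^2}{P_A+Q_A^b},\qquad \bar T=\frac1B\sum_{b=1}^BT_b .$$

**Assumption A.** The locations are nonrandom. The working model is fully specified and equals the true conditional law of $\mathbf Y$ given $\mathbf X$. Given the data, the responses $\mathbf Y_i^{*b}$ are drawn independently from this law at $\mathbf X_i$.

The *averaged test* rejects when $\bar T$ exceeds the upper $\alpha$ quantile of $T_1$. Jiang (2020) does not specify how the reference distribution is simulated, and we take it to be the exact null law of $T_1$. A *design* is a law of $(\mathbf X,\mathbf Y)$ together with a list of locations.

**Problem A: Validity of Averaging.** *For which $\alpha$, $k$ and $B$ does the averaged test have asymptotic level $\alpha$ in every design?*

**Lemma 1.** *Under Assumption A, for a fixed design and fixed finite $B$, the vector $(T_1,\dots,T_B)$ converges in distribution to $(h(Z_1),\dots,h(Z_B))$. Here*
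$$Z_b=(G+G_b)/\sqrt2,$$
*the vectors $G,G_1,G_2,\dots$ are independent standard Gaussian in some $\mathbb R^d$, and $h$ is the maximum of $k(k-1)/2$ nonnegative quadratic forms of rank at most two.*

*Proof.* For each cell put $p_A=P((\mathbf X,\mathbf Y)\in A)$ and $e_A(\mathbf x,\mathbf y)=1_A(\mathbf x,\mathbf y)-P((\mathbf X,\mathbf Y)\in A\mid \mathbf X=\mathbf x)$. Then
$$P_A-Q_A^b=\sum_i\{e_A(\mathbf X_i,\mathbf Y_i)-e_A(\mathbf X_i,\mathbf Y_i^{*b})\}.$$
Let $e=(e_A)$. The vectors $e(\mathbf X,\mathbf Y),e(\mathbf X,\mathbf Y^{*1}),\dots$ are centred and uncorrelated, with a common covariance $\Sigma$. Hence $(P-Q^b)/\sqrt{2n}$ converges to $\Sigma^{1/2}Z_b$, jointly in $b$, while $(P_A+Q_A^b)/(2n)\to p_A$. Cells with $p_A=0$ are almost surely empty. So each local statistic converges to $\sum_A(\Sigma^{1/2}Z_b)_A^2/p_A$, summed over its cells with $p_A>0$. The rank is at most two because $e_{O\times O'}=-e_{O\times O'^c}$, and likewise for $O^c$. ∎

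We exclude designs with $h\equiv0$. Then $h$ is the square of a nonzero seminorm. For a standard Gaussian vector $Z$, the function $\bar F(t)=P(h(Z)>t)$ is continuous and strictly decreasing on $[0,\infty)$. Define $q_p$ by $\bar F(q_p)=p$, and put
$$\bar h=\frac1B\sum_{b=1}^Bh(Z_b).$$
By homogeneity $\bar h$ has no atoms, so the type I error converges to $P(\bar h>q_\alpha)$.

We allow $B=\infty$, meaning that $B\to\infty$ after $n\to\infty$. Averages over $b$ then become conditional expectations given the common component, so that $\bar h=E[h(Z_1)\mid G]$. The worst-case error is
$$\mathrm{Err}(\alpha,k,B)=\sup P(\bar h>q_\alpha),$$
where the supremum is over designs with at most $k$ locations.

The next lemma supplies the designs for all our lower bounds.

**Lemma 2.** *For any $\omega_1,\dots,\omega_N\in(0,1/2]$ there is a design with $N+1$ locations for which $h(x)=\max_m\omega_mx_m^2$. In it $X$ and $Y$ are scalar and $Y=f(X)+\varepsilon$, with $\varepsilon$ uniform on $[-1/2,1/2]$ and independent of $X$.*

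*Proof.* Take the locations $(3^m,3^m)$, $m=0,\dots,N$. For $m=1,\dots,N$, choose $\mu_m\in(0,1/(N+1)]$, and define the law of $X$ and the function $f$ as follows.

| Value of $X$ | Probability | $f(X)$ |
|---|---|---|
| $3^m+1$ | $\mu_m$ | $3^m$ |
| $3^m+2$ | $1/(N+1)-\mu_m$ | $3^m-1$ |
| $3^{N+1}$ | $1/(N+1)$ | $3^{N+1}$ |

For a pair $i<m$, both balls are intervals with a negative left end and right end $3^m$. All observations are positive. The cell of an observation is therefore determined by $X$, unless $X=3^m+1$. In that case the sign of $\varepsilon$ chooses between $O^c\times O'$ and $O^c\times O'^c$. These two cells have probabilities
$$p_m=\frac1{N+1}-\frac{\mu_m}2,\qquad p_m'=\frac{N+1-m}{N+1}+\frac{\mu_m}2 .$$
The functions $e_{O^c\times O'}=1\{X=3^m+1\}(1\{\varepsilon\le0\}-1/2)$ have variance $\mu_m/4$ and are uncorrelated for different $m$. So $h$ has the stated form, with weights $\frac{\mu_m}4(1/p_m+1/p_m')$. The $m$-th weight is a continuous function of $\mu_m$ alone. It tends to $0$ as $\mu_m\to0$ and exceeds $1/2$ at $\mu_m=1/(N+1)$. ∎

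Multiplying $h$ by a constant does not change the error, so we may use any positive weights.

### 2.2 The Type I Error

Without a bound on $k$, averaging can be as harmful as running $B$ independent tests and reporting the most significant one.

**Theorem 3.** *For every $\alpha\in(0,1)$ and $1\le B\le\infty$,*
$$\lim_{k\to\infty}\mathrm{Err}(\alpha,k,B)=1-(1-\alpha)^B .$$

Let $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ be the standard normal density, distribution function and tail. Define $z_p$ by $\bar\Phi(z_p)=p$. Throughout,
$$z=z_\alpha,\qquad \ell=\log(1/\alpha),\qquad\kappa=\sqrt2-1,\qquad \delta=\frac{\log B}{B}+\bar\Phi(\kappa z),$$
with $(\log B)/B=0$ for $B=\infty$. Our main result answers Problem A for small $\alpha$, up to a constant factor in $\log k$.

**Theorem 4.** *There are absolute constants $\alpha_0,c,C>0$ such that, for all $\alpha\le\alpha_0$, $k\ge2$ and $2\le B\le\infty$:*

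1. *if $\log k\le c\,\ell^2/\delta$, then $\mathrm{Err}(\alpha,k,B)\le\alpha$;*
2. *if $\log k\ge C\,\ell^2/\delta$, then $\mathrm{Err}(\alpha,k,B)\ge1.08\,\alpha$.*

**Remark 1.** Since $\bar\Phi(\kappa z)\asymp(\alpha z)^{\kappa^2}/z$, the critical value of $\log k$ has order
$$\min\Big\{\frac{B}{\log B}\log^2\frac1\alpha,\ \ \alpha^{-(3-2\sqrt2)}\log^{1+\sqrt2}\frac1\alpha\Big\}.$$
The first term corresponds to rejections caused by one extreme bootstrap sample. The second corresponds to unusual data that make a small fraction of all the replicates extreme.

For $B=\infty$ we can also say how far the error lies from $\alpha$.

**Theorem 5.** *Let $\alpha\to0$, and let $k\ge2$ satisfy $\log k=\alpha^{-r+o(1)}$ for a fixed $r\ge0$. Then $\mathrm{Err}(\alpha,k,\infty)=\alpha^{\beta(r)+o(1)}$, where*
$$\beta(r)=\begin{cases}(\sqrt2-\sqrt r)^2,&0\le r\le1/2,\\ 1-r,&1/2\le r\le1,\\ 0,&r\ge1.\end{cases}$$

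**Remark 2.** The exponent crosses $1$ at $r=3-2\sqrt2$, in agreement with Theorem 4. For fixed $k$ the worst-case error is $\alpha^{2+o(1)}$, so the test is then very conservative.

The proofs are in Appendix A.2.

### 2.3 A Valid Critical Value

For a random variable $V$, let $\mathrm{ES}_a(V)$ be its expected shortfall, the mean of the upper $a$-fraction of its distribution. On an atomless probability space,
$$\mathrm{ES}_a(V)=\min_t\{t+a^{-1}E(V-t)_+\}=\sup_{P(A)=a}a^{-1}E[V;A].\tag{1}$$
Let $\xi,\xi_1,\xi_2,\dots$ be independent standard normal variables, and put $W_b=(\xi+\xi_b)/\sqrt2$. Define
$$D_a(p)=\mathrm{ES}_a\Big(\frac1B\sum_{b=1}^B1\{W_b>z_p\}\Big).$$
This function is nondecreasing in $p$ and does not depend on the design. For $B=\infty$ it equals $P(W_1>z_p\mid\xi>z_a)$.

**Theorem 6.** *Let $h\ge0$ be any convex function on $\mathbb R^d$ with $Eh(Z)<\infty$, and define $\bar F$ and $\bar h$ as above. Let $1\le B\le\infty$ and $0<\alpha<1/2$, and let $a\in(\alpha,1)$ solve $E[\xi\mid\xi>z_a]=z_\alpha$. Then*
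$$P(\bar h>c_\alpha)\le\alpha,\qquad\text{where }\ c_\alpha=\int_0^\infty D_a(\bar F(t))\,dt .$$

**Remark 3.** Under arbitrary dependence, the usual safe critical value for an average is $\mathrm{ES}_\alpha(h(Z))$. Since $D_a(p)\le\min(1,p/a)$, the value $c_\alpha$ is never larger. Example 2 shows that it can be close to $q_\alpha/2$. The level $a$ is the probability equivalent level of Li and Wang (2023) for the normal law. It is about $0.125$ when $\alpha=0.05$.

The upper bounds survive parameter estimation under the following conditions.

**Assumption B.** The locations are nonrandom, the true conditional law is $P_{\theta_0}$, and the bootstrap responses are drawn independently from $P_{\hat\theta}$. The score $\eta$ satisfies $E[\eta\mid\mathbf X]=0$, the information $\mathcal I=E\eta\eta^\top$ is finite and nonsingular, and
$$\sqrt n(\hat\theta-\theta_0)=\mathcal I^{-1}n^{-1/2}\sum_i\eta(\mathbf X_i,\mathbf Y_i)+o_P(1).$$
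For each cell, $P_\theta(A\mid\mathbf x)$ is continuously differentiable near $\theta_0$, its gradient is dominated by an integrable function, and $E\nabla P_{\theta_0}(A\mid\mathbf X)=E[e_A\eta]$. Cells with $p_A=0$ remain null near $\theta_0$.

**Lemma 7.** *Under Assumption B, for a fixed design and fixed $B$, the limit law of $\bar T$ is stochastically no larger than the law of $\bar h$. Given the data, MAC between two independent bootstrap samples converges in law to $h(Z)$, in probability. So all the upper bounds above hold when this reference distribution is used.*

*Proof.* Write $P_A-Q_A^b$ as
$$\sum_i\big\{e_A(\mathbf X_i,\mathbf Y_i)-P_{\hat\theta}(A\mid\mathbf X_i)+P_{\theta_0}(A\mid\mathbf X_i)\big\}-\sum_i\big\{1_A(\mathbf X_i,\mathbf Y_i^{*b})-P_{\hat\theta}(A\mid\mathbf X_i)\big\},$$
and divide by $\sqrt n$. As a vector, the first sum becomes $n^{-1/2}\sum_i(e-E[e\eta^\top]\mathcal I^{-1}\eta)(\mathbf X_i,\mathbf Y_i)+o_P(1)$. Its limit is centred Gaussian with covariance at most $\Sigma$. Given the data, the second sums converge to independent $N(0,\Sigma)$ vectors by the Lindeberg theorem, which proves the second claim.

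The limit of $\bar T$ is an even convex function of these Gaussian vectors. By Anderson (1955), reducing the covariance of a centred Gaussian vector cannot decrease the probability of a symmetric convex set. This proves the first claim. ∎

### 2.4 The Algorithm

Theorem 6 changes only the last step of the original procedure.

**Algorithm 1: Averaged test with a corrected critical value.**

1. Compute $\bar T$ from $B$ bootstrap samples.
2. Compute MAC for $R$ independent pairs of bootstrap samples. Sort the values as $t_1\ge\dots\ge t_R$ and put $t_{R+1}=0$.
3. With $a$ as in Theorem 6, reject if $\bar T>\hat c=\sum_{j=1}^RD_a(j/R)(t_j-t_{j+1})$.

Under Assumption A or B, for a fixed design, fixed finite $B$ and $\alpha<1/2$, this test has asymptotic level $\alpha$ as $n,R\to\infty$.

To see this, note from (1) that $D_a$ is $1/a$-Lipschitz. So $a|\hat c-c_\alpha|$ is at most the $L_1$ distance between the empirical distribution function of the $t_j$ and the distribution function of $h(Z)$. Given the unordered pairs of simulated responses, a difference of cell counts is a sum of independent signs, whose number is at most the sum of the counts. Each term of MAC therefore has second moment at most $3$. Weak convergence and this moment bound make the $L_1$ distance tend to zero in probability, and Theorem 6 applies.

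One could instead simulate the null law of $\bar T$ directly. That takes $RB$ evaluations of MAC in place of $R$.

## 3 Examples

The first two examples show the test being conservative. The last two show how it fails. All are analytic calculations in the limiting model.

**Example 1: One local statistic.** Take $h(x)=x^2$, which needs $k=2$, and $B=\infty$. Then $\bar h=(\xi^2+1)/2$ in law, and the error is $P(\xi^2>2q_\alpha-1)=\alpha^{2+o(1)}$.

**Example 2: Any fixed design.** Let $B=\infty$ and $\alpha\to0$. Let $\sigma^2$ be the maximum of $h$ on the unit sphere, attained at $x_0$. Then $h(x)\ge\sigma^2\langle x,x_0\rangle^2$. Hence $q_\alpha\ge\sigma^2z^2$, and the upper $\alpha$ quantile of $\bar h$ is at least $\sigma^2z^2/2$.

Gaussian concentration gives $q_{\bar\Phi(w)}\le(\sigma|w|+\sqrt{q_{1/2}})^2$. So $q_\alpha\sim\sigma^2z^2$, and
$$c_\alpha=E[q_{\bar\Phi(W_1)}\mid\xi>z_a]\le(1+o(1))\,\sigma^2z^2/2 .$$
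By Theorem 6, $c_\alpha$ is therefore asymptotically equivalent to the exact critical value of $\bar h$, and $c_\alpha/q_\alpha\to1/2$.

**Example 3: Spikes above a floor.** Take $h=\max(U,V)$, where $U=\max_{m\le M}x_m^2$ and $V$ depends on other coordinates $x'$. Suppose that
$$P(U(Z)>u^2)+P(V(Z)>u^2)\le\alpha,\qquad E(1-V(Z)/u^2)_+\le\epsilon .$$
Then $q_\alpha\le u^2$. When $\epsilon$ is small, the floor $V$ keeps most replicates from falling much below $u^2$, while the spikes $U$ can rise well above it.

Let $\Xi$ and $\Delta$ be the averages over $b$ of $(U(Z_b)-u^2)_+$ and $(u^2-V(Z_b))_+$. They are independent, and $\bar h-u^2\ge\Xi-\Delta$. Markov's inequality for $\Delta$ gives, for every $t>0$,
$$P(\bar h>q_\alpha)\ge(1-\epsilon u^2/t)\,P(\Xi\ge t).\tag{2}$$

A maximum of many independent terms makes a good floor, because it is superconcentrated (Chatterjee, 2014). For $\alpha_1\in(0,1)$ and $L=\log N'\ge4\pi$, take
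$$V=\frac{u^2\max_{j\le N'}x_j'^2}{2\log(N'/\alpha_1)} .$$
We claim that
$$P(V(Z)>u^2)\le\alpha_1,\qquad\text{and one may take}\quad \epsilon=\frac{\log(1/\alpha_1)+3\log L}{L}.\tag{3}$$
The first statement follows from $P(\xi^2>y)\le e^{-y/2}$. For the second, put $y=2L-4\log L$. Then $N'P(\xi^2>y)\ge N'e^{-y/2}/\sqrt{2\pi y}\ge L$. So the maximum exceeds $y$ outside an event of probability at most $e^{-L}\le(\log L)/L$. When it does, $1-V/u^2\le\{\log(1/\alpha_1)+2\log L\}/L$.

By Lemma 2, this $h$ arises from $M+N'+1$ locations.

**Example 4: Many spikes.** The variables $W_1+W_2$ and $W_1-W_2$ have variances $3$ and $1$. Hence
$$P(|W_1|>w,\ |W_2|>w)\le4e^{-2w^2/3}\qquad(w\ge0).\tag{4}$$
Fix a finite $B$ and $0<\alpha_2<\alpha$. In Example 3, choose $u$ so that $P(U(Z)>u^2)=\alpha_2$. As $M\to\infty$, we have $2M\bar\Phi(u)\to-\log(1-\alpha_2)$. By (4) and the Bonferroni inequalities, $P(\max_{b\le B}|W_b|>u)\sim2B\bar\Phi(u)$. The $M$ coordinates are independent, so
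$$P(\Xi>0)\to1-(1-\alpha_2)^B .$$
For $B=\infty$ we have $\Xi>0$ almost surely. In either case, take $\alpha_1=\alpha-\alpha_2$ in (3). In (2), let $N'\to\infty$, $t\downarrow0$, $M\to\infty$ and $\alpha_2\uparrow\alpha$, in that order. This gives
$$\sup_k\mathrm{Err}(\alpha,k,B)\ge1-(1-\alpha)^B.$$

## 4 Discussion

Averaging leaves the mean of a statistic unchanged and reduces its variance, but this does not protect the type I error. Protection comes from the gap between the critical value and the quantiles below it. For a maximum over $k$ locations, the relative gap can be as small as a multiple of $\ell/\log k$. Theorem 4 identifies the point at which it no longer absorbs the replicates that exceed the critical value.

The results have three limitations. First, $n\to\infty$ with the design fixed, and we do not treat locations chosen from the data or the residual bootstrap. Second, we have not evaluated the constants in Theorem 4, so it does not certify a particular $k$ at the 5% level. Algorithm 1 needs no such constants. Third, our unfavourable designs use enormous numbers of locations. Theorem 5 and Example 2 suggest that in ordinary use the larger cost of the original calibration is its conservativeness.

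## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70, 1–13.

Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Choi, W. and Kim, I. (2023). Averaging p-values under exchangeability. *Statist. Probab. Lett.* 194.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 281–301.

Guo, F. R. and Shah, R. D. (2023). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. arXiv:2301.02739.

Jiang, H. (2020). A goodness-of-fit test for statistical models. arXiv:2006.08864.

Kwapień, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces 9*. Birkhäuser.

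Landau, H. J. and Shepp, L. A. (1970). On the supremum of a Gaussian process. *Sankhyā A* 32, 369–378.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Li, H. and Wang, R. (2023). PELVE: probability equivalent level of VaR and ES. *J. Econometrics* 234, 353–370.

Meng, X.-L. (1994). Posterior predictive p-values. *Ann. Statist.* 22, 1142–1160.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807. Springer.

Roosta-Khorasani, F. and Székely, G. J. (2015). Schur properties of convolutions of gamma random variables. *Metrika* 78; arXiv:1601.04731.

Rüschendorf, L. (1982). Random variables with maximum sums. *Adv. Appl. Probab.* 14, 623–632.

Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126, 184–202.

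Vijaykumar, S. (2026). A scale-free density bound for Gaussian maxima. arXiv:2605.29066.

## Appendix

### A.1 Discussion on Other Statistics

The Gaussian model of Lemma 1 makes sense for any squared norm $h$. Without the structure of a maximum, the dimension takes the place of the number of locations.

**Corollary A.1.** *There are absolute constants $\alpha_0,c,C>0$ such that the following holds for $\alpha\le\alpha_0$ and $2\le B\le\infty$. If $d\le c\,\ell^3/\delta^2$, then $P(\bar h>q_\alpha)\le\alpha$ for every squared norm $h$ on $\mathbb R^d$. If $d\ge C\,\ell^3/\delta^2$, then $P(\bar h>q_\alpha)\ge1.08\,\alpha$ for some squared norm on $\mathbb R^d$.*

The proof is at the end of A.2.

### A.2 Proofs

Below, $c$ and $C$ are positive absolute constants that may change from line to line. The normal hazard $\lambda=\varphi/\bar\Phi$ is increasing and satisfies $w\le\lambda(w)\le w+1/w$ for $w>0$. In particular $z^2\sim2\ell$, and $z_{s\alpha}=z+O(1/z)$ for fixed $s>0$. We write
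$$\pi_w(y)=P(W_1>w\mid\xi=y)=\bar\Phi(\sqrt2w-y).$$
Expected shortfall is monotone and subadditive, and $P(V>\mathrm{ES}_a(V))\le a$. For $V\ge0$ and $m\ge1$, (1) and Hölder's inequality give $\mathrm{ES}_a(V)\le(EV^m/a)^{1/m}$.

We use three classical inequalities.

- **Borell (1985).** If Borel sets $A,A'\subset\mathbb R^d$ have standard Gaussian measures $p,p'$, then $P(G\in A',Z_1\in A)\le P(\xi>z_{p'},W_1>z_p)$.
- **Ehrhard (1983).** The map $K\mapsto\Phi^{-1}(P(Z\in K))$ is concave under Minkowski combinations of convex sets.
- **Gaussian isoperimetry.** If $P(Z\in K)=\Phi(w)$, then the closed $s$-neighbourhood of $K$ has Gaussian measure at least $\Phi(w+s)$.

**Lemma A.2.** *For every measurable $h\ge0$ with $Eh(Z)<\infty$ and every $a\in(0,1)$,*
$$\mathrm{ES}_a(\bar h)\le\int_0^\infty D_a(\bar F(t))\,dt.$$

*Proof.* Let $A$ have Gaussian measure $p$. Put $\pi=P(Z_1\in A\mid G)$ and $\pi^*=\pi_{z_p}(\xi)$. Apply Borell's inequality with $\{G\in A'\}=\{\pi>t\}$, an event of probability $p'$. This gives
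$$E(\pi-t)_+=P(G\in A',Z_1\in A)-tp'\le E[\pi^*-t;\ \xi>z_{p'}]\le E(\pi^*-t)_+ .$$
Thus $Eg(\pi)\le Eg(\pi^*)$ for every continuous nondecreasing convex $g$ on $[0,1]$.

Given $G$, the sum $\sum_b1_A(Z_b)$ is $\mathrm{Bin}(B,\pi)$. The function $y\mapsto E(\mathrm{Bin}(B,y)/B-t)_+$ is nondecreasing and convex, being the Bernstein polynomial of such a function. The first formula in (1) now gives
$$\mathrm{ES}_a\Big(B^{-1}\sum_b1_A(Z_b)\Big)\le D_a(p).$$
For $B=\infty$ the binomial step is not needed. Finally, write $\bar h=\int_0^\infty B^{-1}\sum_b1\{h(Z_b)>t\}\,dt$ and apply the second formula in (1). ∎

**Proof of Theorem 6.** We extend the argument that Kwapień (1994) gave for the median. Let $\psi(w)=\inf\{t:P(\bar h\le t)\ge\Phi(w)\}$. Since $\bar h$ is a convex function of a standard Gaussian vector, Ehrhard's inequality for its sublevel sets shows that $\psi$ is convex. By Jensen's inequality and Lemma A.2,
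$$\psi(z_\alpha)\le E[\psi(\xi)\mid\xi>z_a]=\mathrm{ES}_a(\bar h)\le c_\alpha.\qquad∎$$

**Proof of Theorem 3.** The test accepts whenever all $h(Z_b)\le q_\alpha$. For finite $B$, this event has probability $E[P(h(Z_1)\le q_\alpha\mid G)^B]\ge(1-\alpha)^B$, by Jensen's inequality. For $B=\infty$ the upper bound is trivial. The lower bound is Example 4, and $\mathrm{Err}$ is nondecreasing in $k$. ∎

The next lemma controls the quantiles on both sides of $q_\alpha$. Part (i) is due to Landau and Shepp (1970). Part (ii) adapts the argument of Nazarov (2003). Vijaykumar (2026) uses that argument for a related scale-free bound on the density of Gaussian maxima. Here we need a bound relative to the tail probability, for forms of rank two.

**Lemma A.3.** *Let $h$ be the square of a nonzero seminorm, and let $\alpha<1/2$.*

*(i) For $w\ge z$, we have $\bar F(q_\alpha w^2/z^2)\le\bar\Phi(w)$.*

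*(ii) If $h$ is a maximum of $N$ nonnegative quadratic forms of rank at most two, then for $\alpha<p<1$,*
$$1-\frac{q_p}{q_\alpha}\ge\frac{\log(p/\alpha)}{\log(eN/\alpha)} .$$

*Proof.* (i) The closed convex set $K=\{h\le q_\alpha\}$ has measure $\Phi(z)$. It contains the ball of radius $z$ about the origin, since otherwise it would lie in a half-space of smaller measure. Hence $(w/z)K=K+(w/z-1)K$ contains the $(w-z)$-neighbourhood of $K$. Isoperimetry gives the claim.

(ii) After factoring out its kernel, we may assume that $\sqrt h$ is a norm. Put $K_t=\{h\le t^2\}$ and $H(t)=P(Z\notin K_t)$, and let $\varphi_d$ be the density of $Z$. By the coarea formula, $H$ is absolutely continuous, and for almost every $t$,
$$-tH'(t)=\int_{\partial K_t}\langle y,\mathbf n(y)\rangle\,\varphi_d(y)\,d\sigma(y).$$
Here $\sigma$ is surface measure and $\mathbf n(y)$ is the outer unit normal, which is unique $\sigma$-almost everywhere.

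Let $\Pi_j$ be the orthogonal projection onto the range of the $j$-th form, and put $\Gamma(x)=\max_j|\Pi_jx|^2$. Where the normal is unique, it is parallel to the gradient of a form attaining the maximum, so it lies in the range of that form. With $\rho=\langle y,\mathbf n\rangle>0$, it follows that $\Gamma(y+s\mathbf n)\ge(\rho+s)^2$ for $s\ge0$. Therefore
$$\int_0^\infty(\Gamma\varphi_d)(y+s\mathbf n)\,ds\ge\varphi_d(y)\int_0^\infty\rho(\rho+s)e^{-\rho s-s^2/2}\,ds=\rho\,\varphi_d(y).$$

The nearest-point map from the surface at distance $s$ from $K_t$ onto $\partial K_t$ is $1$-Lipschitz. By the coarea formula for the distance function, the integral of the left side over $\partial K_t$ is thus at most $E[\Gamma(Z);Z\notin K_t]$. Since $P(\Gamma(Z)>v)\le Ne^{-v/2}$,
$$-tH'(t)\le\int_0^\infty\min\{H(t),Ne^{-v/2}\}\,dv=2H(t)\log\frac{eN}{H(t)} .$$
So $t^{-2}\log(eN/H(t))$ is nonincreasing. Comparing $t^2=q_p$ with $t^2=q_\alpha$ gives $q_p/q_\alpha\le\log(eN/p)/\log(eN/\alpha)$. ∎

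Now let $h$ be the square of a nonzero seminorm, $\alpha<1/2$ and $\alpha<p<1$. Split the integral in Lemma A.2 at $q_p$ and $q_\alpha$. In the last piece, substitute $t=q_\alpha w^2/z^2$ and use Lemma A.3(i). For every $a\in(0,1)$ this gives
$$\frac{\mathrm{ES}_a(\bar h)}{q_\alpha}\le1-\{1-D_a(p)\}\Big(1-\frac{q_p}{q_\alpha}\Big)+\frac{2J_a}{z^2},\qquad J_a=\int_z^\infty w\,D_a(\bar\Phi(w))\,dw.\tag{A.1}$$

**Lemma A.4.** *There is an absolute constant $C_1$ such that the following holds for all sufficiently small $\alpha$, uniformly in $2\le B\le\infty$. If $h$ is the square of a nonzero seminorm and*
$$1-q_{\alpha^{7/8}}/q_\alpha\ge C_1\delta/\ell,$$
*then $P(\bar h>q_\alpha)\le\alpha$.*

*Proof.* By (A.1) with $a=\alpha$ and $p=\alpha^{7/8}$, it suffices to show that $D_\alpha(\alpha^{7/8})\le3/4$ and $J_\alpha\le C\delta$. For finite $B$, write $S=\sum_b1\{W_b>w\}$.

*Step 1: the bound on $D_\alpha(\alpha^{7/8})$.* Take $w=z_{\alpha^{7/8}}$. Since $B\ge2$,
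$$(S/B-\tfrac12)_+\le\tfrac12(S/B)^21\{S\ge2\}\le S(S-1)/B^2 .$$
For $B=\infty$, use $(\pi_w-\frac12)_+\le\pi_w^2$ instead. By (1) and (4),
$$D_\alpha(\alpha^{7/8})\le\tfrac12+\alpha^{-1}P(W_1>w,W_2>w)\le\tfrac12+\alpha^{1/6+o(1)} .$$

*Step 2: comparison with $B=\infty$.* We show that, for $w\ge z$,
$$D_\alpha(\bar\Phi(w))\le5/B+3P(W_1>w\mid\xi>z).\tag{A.2}$$
This is immediate for $B=\infty$, so let $B$ be finite. Since $\sqrt2w-z\ge\kappa z$, for $s\ge0$ we have
$$\pi_w(z-s)\le\pi_w(z)e^{-\kappa zs},\qquad\varphi(z-s)\le\varphi(z)e^{zs}.$$
Also $(S-5)_+^5\le S(S-1)\cdots(S-4)$, whose conditional mean given $\xi$ is at most $\{B\pi_w(\xi)\}^5$. As $5\kappa>2$,
$$E[(S-5)_+^5;\ \xi\le z]\le\{B\pi_w(z)\}^5\varphi(z)/z\le2\alpha\{B\pi_w(z)\}^5 .$$
Apply subadditivity to $S\le5+(S-5)_+1\{\xi\le z\}+S1\{\xi>z\}$. Use the fifth moment for the second term and the first moment for the third. This gives
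$$\mathrm{ES}_\alpha(S)\le5+2B\pi_w(z)+B\,P(W_1>w\mid\xi>z).$$
Since $\pi_w(z)\le P(W_1>w\mid\xi>z)$, (A.2) follows.

*Step 3: the bound on $J_\alpha$.* Put $\lambda_0=\lambda(\kappa z)$, which lies in $[\kappa z,z/2]$ for small $\alpha$. Log-concavity gives $\bar\Phi(\kappa z+y)\le\bar\Phi(\kappa z)e^{-\lambda_0y}$ for all real $y$. We take $y=\sqrt2(w-z)-(\xi-z)$. Given $\xi>z$, the excess $\xi-z$ is stochastically smaller than an exponential variable of rate $z$, so $E[e^{\lambda_0(\xi-z)}\mid\xi>z]\le2$. Hence
$$P(W_1>w\mid\xi>z)\le2\bar\Phi(\kappa z)e^{-\kappa z(w-z)}\qquad(w\ge z).$$
We also have $D_\alpha(\bar\Phi(w))\le\bar\Phi(w)/\alpha\le e^{-(w^2-z^2)/2}$. Combining these bounds with (A.2),
$$J_\alpha\le\int_0^\infty\min(5/B,e^{-s})\,ds+6\bar\Phi(\kappa z)\int_z^\infty we^{-\kappa z(w-z)}\,dw\le\frac{5(1+\log B)}B+C\bar\Phi(\kappa z).$$
The right side is at most $C\delta$. ∎

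**Lemma A.5.** *In Example 3, take $M=1$ and $2\bar\Phi(u)=0.9\alpha$. There is an absolute constant $c_1>0$ such that, for all sufficiently small $\alpha$, uniformly in $2\le B\le\infty$,*
$$P(\Xi\ge c_1\delta)\ge1.2\,\alpha .$$
*Consequently, if $P(V(Z)>u^2)\le0.1\alpha$ and $\epsilon\le c_1\delta/(30\ell)$, then $P(\bar h>q_\alpha)\ge1.08\,\alpha$.*

*Proof.* Here $\Xi$ is distributed as the average of $(W_b^2-u^2)_+$.

*Case 1: $\bar\Phi(\kappa z)\ge(\log B)/B$.* Both $u$ and $z_{3\alpha}$ equal $z+O(1/z)$. On the event $\xi>z_{3\alpha}$, therefore,
$$\pi_{u+1/u}(\xi)\ge\bar\Phi(\kappa z+C/z)\ge c\,\bar\Phi(\kappa z)=:\pi_0,$$
and $\pi_0\ge c\delta/2$. Each $W_b>u+1/u$ has $W_b^2-u^2\ge2$. For $B=\infty$ this gives $\Xi\ge\pi_0$ with probability at least $3\alpha$.

For finite $B$, the case assumption forces $B\ge(\log2)/\bar\Phi(\kappa z)$. So $B\pi_0\ge c\log B\ge8$ for small $\alpha$. By Chebyshev's inequality, with conditional probability at least $1/2$, at least $B\pi_0/2$ of the $W_b$ exceed $u+1/u$. Thus $P(\Xi\ge\pi_0)\ge1.5\alpha$.

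*Case 2: $\bar\Phi(\kappa z)<(\log B)/B$.* Then $\alpha<B^{-1/2}$. For small $\alpha$, the integer $B'=\min(B,\lfloor\alpha^{-1/8}\rfloor)$ satisfies $B'\ge2$ and $\log B'\ge(\log B)/17$. Define $v>u$ by $2\bar\Phi(v)=1.4\alpha/B'$. Since $\lambda(w)\le2w$ for $w\ge1$,
$$v^2-u^2\ge\int_u^v\lambda(w)\,dw=\log(9B'/14)\ge\tfrac13\log B' .$$
By (4) and the Bonferroni inequality,
$$P\Big(\max_{b\le B'}|W_b|>v\Big)\ge1.4\alpha-4B'^2e^{-2z^2/3}\ge1.4\alpha-\alpha^{13/12+o(1)} .$$
On this event $\Xi\ge(\log B)/(51B)\ge\delta/102$.

For the last assertion, use $u^2\le3\ell$ and take $t=c_1\delta$ in (2). The error is then at least $0.9\times1.2\,\alpha$. ∎

**Proof of Theorem 4.** (1) By Lemma 1 and Lemma A.3(ii),
$$1-\frac{q_{\alpha^{7/8}}}{q_\alpha}\ge\frac{\ell}{8(1+\ell+2\log k)} .$$
Lemma A.4 applies if $8C_1\delta(1+\ell+2\log k)\le\ell^2$. Since $\delta\le1$, this holds when $\alpha$ is small and $\log k\le\ell^2/(32C_1\delta)$.

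(2) Put $C_2=240/c_1$. Use the floor (3) with $\alpha_1=0.1\alpha$ and $N'=\lceil\exp(C_2\ell^2/\delta)\rceil$. Since $\delta\ge\alpha$, we have $\log L\le2\ell$ for small $\alpha$. Hence $\epsilon\le8\ell/L\le c_1\delta/(30\ell)$, and Lemma A.5 applies. The design has $N'+2$ locations, and $\log(N'+2)\le2C_2\ell^2/\delta$. ∎

**Proof of Theorem 5.** *Upper bound.* We may assume $r<1$. Fix $0<\gamma<\beta(r)$ and put $a=\alpha^\gamma$.

A closed convex set at distance $s$ from the origin has Gaussian measure at most $e^{-s^2/2}$. In the plane of $(\xi,\xi_1)$, the squared distance of $\{\xi\ge y,\ W_1\ge w\}$ from the origin is $w^2$ if $0\le y\le w/\sqrt2$. It is $y^2+(\sqrt2w-y)^2$ if $w/\sqrt2\le y\le\sqrt2w$. Taking $y=z_a$ and $w=z_{\alpha^\nu}$, for fixed $\nu>\gamma/2$, we obtain
$$D_a(\alpha^\nu)\le\alpha^{I(\nu,\gamma)+o(1)},\qquad I(\nu,\gamma)=\begin{cases}\nu-\gamma,&\gamma\le\nu/2,\\(\sqrt{2\nu}-\sqrt\gamma)^2,&\nu/2\le\gamma<2\nu.\end{cases}$$
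The function $I(1,\cdot)$ is strictly decreasing and inverts $\beta$. Hence $I(1,\gamma)>r$.

Split $J_a$ at $2z$, and use $D_a(\bar\Phi(w))\le e^{-w^2/2}/a$ in the second part. This gives
$$J_a\le2z^2D_a(\alpha)+e^{-2z^2}/a\le\alpha^{I(1,\gamma)+o(1)} .$$
Now fix $\nu\in(\gamma/2,1)$ and take $p=\alpha^\nu$. Then $D_a(p)\to0$, and Lemma A.3(ii) gives $1-q_p/q_\alpha\ge\alpha^{r+o(1)}$ uniformly over designs. By (A.1), $\mathrm{ES}_a(\bar h)\le q_\alpha$ for small $\alpha$, so $\mathrm{Err}(\alpha,k,\infty)\le\alpha^\gamma$. Let $\gamma\uparrow\beta(r)$.

*Lower bound.* For $r=0$, use Example 1. Otherwise fix $0<r'<\min(r,1)$ and put $\tau=\max(1,2r')$. In Example 3, take
$$M=\lceil\alpha^{1-\tau}\rceil,\qquad2M\bar\Phi(u)=\alpha/2,\qquad\alpha_1=\alpha/2,\qquad N'=k-M-1 .$$
Then $u\sim\sqrt\tau\,z$, and $\epsilon u^2=\alpha^{r+o(1)}$ by (3).

Put $y=\sqrt2u-\sqrt{r'}z$. If one of the first $M$ coordinates of $G$ exceeds $y$, then
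$$\Xi\ge t:=2\pi_{u+1/u}(y)=\alpha^{r'+o(1)} .$$
This event has probability
$$1-\Phi(y)^M=\alpha^{1-\tau+(\sqrt{2\tau}-\sqrt{r'})^2+o(1)}=\alpha^{\beta(r')+o(1)} .$$
Since $\epsilon u^2/t\to0$, inequality (2) gives $\mathrm{Err}(\alpha,k,\infty)\ge\alpha^{\beta(r')+o(1)}$. Let $r'\uparrow\min(r,1)$. ∎

**Proof of Corollary A.1.** We use the bound $P(\chi_d^2>d+2\sqrt{dy}+2y)\le e^{-y}$ for $y>0$ (Laurent and Massart, 2000). It implies $\mathrm{ES}_\alpha(|Z|^2-d)\le C(\sqrt{d\ell}+\ell)$.

Differentiate the identity $\bar F(t)=\int_{h>1}t^{d/2}\varphi_d(\sqrt t\,x)\,dx$. For $t\le q_\alpha$ we get
$$-t\bar F'(t)=\tfrac12E[|Z|^2-d;\ h(Z)>t]\le C(\sqrt{d\ell}+\ell)\,\bar F(t).$$
Integrating from $q_{\alpha^{7/8}}$ to $q_\alpha$ gives $1-q_{\alpha^{7/8}}/q_\alpha\ge c\min(1,\sqrt{\ell/d})$. For small $\alpha$ and $d\le c\,\ell^3/\delta^2$, Lemma A.4 applies.

For the converse, put $d'=d-1$ and $y=\log(10/\alpha)$. In Lemma A.5, use the floor
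$$V=\frac{u^2|x'|^2}{d'+2\sqrt{d'y}+2y},\qquad x'\in\mathbb R^{d'} .$$
Then $h=\max(x_1^2,V)$ is a squared norm, and $P(V(Z)>u^2)\le0.1\alpha$. For $d\ge\ell$ we may take
$$\epsilon=\frac{2\sqrt{d'y}+2y+\sqrt{2d'}}{d'}\le C\sqrt{\ell/d}.$$
This is at most $c_1\delta/(30\ell)$ once $d\ge C\ell^3/\delta^2$. ∎
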